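# Lower Bounds for On-Policy Path Consistency Learning in Stochastic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much of the guarantee behind *sparse path consistency learning* (PCL) survives when transitions are random. A policy that solves the sparse consistency equation of Nachum et al. (2018) at temperature $\alpha$ is $O(\alpha/(1-\gamma))$-optimal for any number of actions $K$, whereas Shannon entropy costs an extra factor $\log K$. We show that this advantage does not extend to the learning algorithm, which we analyze as a tabular, expected, on-policy gradient flow.

For $\alpha\le1$, long rollouts $d$, and $\gamma$ near $1$, we construct a two-state MDP in which every consistent policy is optimal. Yet sparse PCL, started from the uniform policy, never earns more than an $O(1/d+1-\gamma)$ fraction of the optimal return once $K$ is large.

We then consider all smooth consistency equations that see the policy only through the probability of the sampled action. With a fitted critic, a uniform start, and a multiplier range of at most $1/4$, each of them loses $\Omega(\min\{1,\alpha\log K\})$ reward per step in some two-state MDP, for fixed $\gamma$ and large $K$. On this class of MDPs, soft PCL matches the bound, including its leading constant when $K\to\infty$ and $\alpha\log K\to0$.

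Finally, one non-local term removes the obstruction. Given an exact critic or action-independent transitions, the corrected algorithm converges to the optimal sparse policy.

## 1. Introduction

Entropy regularization makes the optimal policy of a Markov decision process (MDP) stochastic, at some cost in return. With $K$ actions and temperature $\alpha$, this cost is at most $\alpha\log K$ per step for Shannon entropy, and at most $\alpha/2$ for the quadratic Tsallis entropy (Lee et al., 2018). Similar bounds are known for wide classes of regularizers (Geist et al., 2019; Lee et al., 2019; Li et al., 2019).

Path consistency learning (Nachum et al., 2017) trains a policy and a critic by descending the squared error of a multi-step optimality equation. Nachum et al. (2018) derived such an equation for the quadratic Tsallis entropy and proved that its solutions lose at most $3\alpha/2$ per step. They argued that their algorithm, *sparse PCL*, inherits near-optimality, and proposed extending it to other Tsallis entropies.

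With random transitions, a squared sampled error is a biased substitute for the squared expected error (Baird, 1995; Antos et al., 2008). Nachum et al. (2017) noted this for PCL, and later work replaced the objective by a saddle-point problem, in the Shannon case (Dai et al., 2018) and in the sparse case (Zhou et al., 2021). However, a biased objective need not give a bad update. On-policy, squared errors in *log*-probabilities produce ordinary policy gradients (Schulman et al., 2017; Richter et al., 2020; Malkin et al., 2023; see Fawkes & Hartford, 2026, for other losses). This leaves open whether PCL with some other regularizer can avoid the factor $\log K$ in stochastic MDPs.

In this paper, we answer this question for the tabular expected gradient flow.

**1)** Sparse PCL can lose almost all of the return. This happens for $\alpha\le1$, long rollouts, $\gamma$ near $1$, and large $K$, from the uniform policy and with any fixed learning rates (Theorem 1 and Corollary 1). With a fitted critic, it can also abandon an almost optimal initial policy (Theorem 2).

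**2)** The failure extends to every *local* consistency equation, that is, one that uses only the probability of the sampled action. Under the smoothness, initialization, and critic assumptions of Definition 1, and with a small multiplier range, no fixed local equation has a small loss for all $K$ (Theorem 3). Even when the equation is tuned to $K$, the loss $\alpha\log K$ of soft PCL is asymptotically the best possible at a given temperature, as $K\to\infty$ and $\alpha\log K\to0$ (Theorem 4 and Corollary 2).

**3)** Locality is the cause. If the multiplier of sparse PCL is tied to the policy and differentiated, the limiting loss is at most $\alpha/2$, given an exact critic or action-independent transitions (Theorem 5).

Two earlier ideas underlie these results. The first is that the logarithm is the only smooth local proper scoring rule on three or more outcomes (Shuford et al., 1966; Bernardo, 1979). Theorem 4 rests on a quantitative form of this fact, in which a departure from the logarithm is converted into lost return. The second is the decomposition of a return into skill and luck by Pan & Schölkopf (2024). They showed that luck biases the *off-policy* use of the centered regression of Pan et al. (2022). We find that an uncentered equation suffers from luck even on-policy, and we compute the effect exactly. We know of no earlier lower bound on the return reached by PCL that holds across regularizers.

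## 2. Markov Decision Processes (MDPs)

An MDP has a finite state space $\mathcal X$, actions $\{1,\dots,K\}$, rewards $r(x,a)\in[0,1]$, transitions $P(\cdot|x,a)$, a discount $\gamma\in(0,1)$, and an initial distribution $\rho$ with full support. We write $V^\mu$ for the value function of a policy $\mu$, and $V^*$ for the optimal value function. The *loss per step* of $\mu$ is

$$\ell(\mu)=(1-\gamma)\sum_x\rho(x)\big(V^*(x)-V^\mu(x)\big)\in[0,1].$$

We call an MDP *exogenous* if $P(\cdot|x,a)$ does not depend on $a$ and $\rho$ is stationary. In such an MDP,

$$\ell(\mu)=\sum_x\rho(x)\Big(\max_a r(x,a)-\sum_a\mu(a|x)r(x,a)\Big).$$

All our lower bounds use exogenous MDPs with two states.

## 3. Path Consistency Learning in Regularized MDPs

### 3.1. Soft and Sparse MDPs

The *soft* MDP adds $-\alpha\log\mu(a|x)$ to the reward, and the *sparse* MDP adds $\frac\alpha2(1-\mu(a|x))$. Each has a unique optimal policy, and these policies satisfy (Lee et al., 2018; Geist et al., 2019)

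$$\ell(\mu^*_{\rm sf})\le\alpha\log K,\qquad \ell(\mu^*_{\rm sp})\le\alpha/2. \tag{1}$$

The optimal value $V^*_{\rm sp}$ of the sparse MDP is the fixed point of the monotone contraction

$$(\mathcal T_{\rm sp}V)(x)=\max_\nu\Big\{\sum_a\nu_a\big(r+\gamma PV\big)(x,a)+\tfrac\alpha2\big(1-\|\nu\|^2\big)\Big\},$$

where $\nu$ ranges over distributions on the actions and $\|\cdot\|$ is the Euclidean norm.

### 3.2. Local Consistency Equations

A *link* is a $C^2$ function $g:(0,1)\to\mathbb R$ with $g'<0$. Its consistency equation is

$$V(x)=y(x,a)+\gamma(PV)(x,a),\qquad y(x,a)=r(x,a)+g(\mu(a|x))+\lambda(a|x)-\Lambda(x). \tag{2}$$

Here $\lambda\ge0$, $\lambda(a|x)\mu(a|x)=0$, and $\Lambda(x)$ lies in a given closed interval of length $W$.

The soft equation has $g(p)=-\alpha\log p$ and $\Lambda=0$. Its only solution policy is $\mu^*_{\rm sf}$ (Nachum et al., 2017). The sparse equation has $g(p)=\alpha/2-\alpha p$ on $[0,1]$ and $\Lambda(x)\in[-\alpha/2,0]$. Its solutions satisfy $\ell(\mu)\le(3/2-1/K)\alpha$ (Nachum et al., 2018). More generally, the KKT conditions of a separable entropy $\sum_a\phi(\mu(a|x))$ lead to the link $g=\phi'$. This covers every Tsallis entropy of positive index.

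### 3.3. The PCL Update

Draw $x_0\sim\rho$ and follow a behavior policy $\pi$ for $d\ge1$ steps. The consistency error and the PCL objective are

$$J=-V(x_0)+\gamma^dV(x_d)+\sum_{t<d}\gamma^ty(x_t,a_t),\qquad \mathcal J_\pi=\tfrac12\,\mathbb E_\pi[J^2].$$

On-policy PCL differentiates $\mathcal J_\pi$ with $\pi$ held fixed, and then sets $\pi=\mu$. We study the resulting gradient flow in training time $\tau$, with one parameter for each table entry.

The policy has logits $f(x,a)$ and learning rate $\eta$. Soft PCL uses the softmax of the logits. Sparse PCL uses their Euclidean projection onto the simplex, called sparsemax (Martins & Astudillo, 2016), and represents $\Lambda(x)$ as $-\alpha/2$ times a sigmoid. While the policy has full support, $\lambda$ vanishes and the Jacobian of sparsemax is $\Pi=I-\frac1K\mathbf 1\mathbf 1^\top$.

We consider three kinds of critic:

- A *trained* critic follows its own gradient flow.
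- A *fitted* critic minimizes the objective over $V$ at every time.
- An *exact* critic equals the value function of $\mu$ for the reward $y$.

In each case, $V$ is held fixed in the policy update.

## 4. Sub-optimality of Sparse PCL

We now introduce the MDPs used in all our lower bounds. The proofs for this section are in Appendix A.

Let $\mathcal X=\{0,1\}$ and $\rho(1)=\epsilon\in(0,1)$. At each step, the state is kept with probability $\gamma$ and is otherwise redrawn from $\rho$. For $\Delta\in(0,1]$, the MDP $\mathcal M(\epsilon,\Delta)$ has these transitions and the rewards

$$r(1,a)=1,\qquad r(0,a)=\Delta\,\mathbf 1\{a=1\}.$$

The only thing to learn is to take action $1$ in state $0$.

The rollout and the discount enter our bounds through

$$N=\sum_{t<d}\gamma^{2t},\qquad h=\frac{d\gamma^{2d}}N,\qquad \kappa=\frac{\gamma^2-h^2}{1-\gamma^2}.$$

The number $h$ is the harmonic mean of $\gamma^2,\gamma^4,\dots,\gamma^{2d}$. It therefore decreases with $d$ and is at most their geometric mean $\gamma^{d+1}$. Hence $\kappa$ increases with $d$, and

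$$\kappa\ge\gamma^2+\gamma^4+\dots+\gamma^{2d},\qquad \frac1\kappa\le\frac1d+\gamma^{-2}-1. \tag{3}$$

The second bound follows from the first and Bernoulli's inequality.

Given a behavior policy $\pi$, put

$$\bar y(x)=\sum_a\pi(a|x)y(x,a),\qquad n(x,a)=y(x,a)-\bar y(x),\qquad Y=\bar y(1)-\bar y(0).$$

**Lemma 1.** *For the transitions above and any rewards,*

$$\frac{\partial\mathcal J_\pi}{\partial y(x,a)}=N\rho(x)\,\pi(a|x)\,\big(n(x,a)+c(x)\big),$$

*where $c(x)$ is linear in $(V,\bar y)$, with coefficients depending only on $\gamma,d,\epsilon$. For the fitted critic,*

$$c(0)=-\kappa\,\epsilon\,Y.$$

The term $c(0)$ measures the bad luck of the rollouts that pass through state $0$. For the sparse link and a policy with full support, $\dot\mu=-\eta\Pi\nabla_\mu\mathcal J_\pi$. Thus Lemma 1 gives

$$\dot\mu(a|0)=k\Big[\pi(a|0)\,n(0,a)+c(0)\Big(\pi(a|0)-\frac1K\Big)\Big],\qquad k=\eta\alpha N(1-\epsilon). \tag{4}$$

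When $\pi=\mu$, the first term favors better actions, while a negative $c(0)$ pulls the policy toward the uniform distribution. This is a selection–mutation equation. As in the error threshold of Eigen (1971), selection fails once the mutation rate exceeds the advantage $\Delta$. Our first theorem shows that this happens when all the parameters are trained together.

**Theorem 1.** *Fix $\gamma,d,\epsilon,\Delta$, and $\alpha\in(0,2)$ such that $\Delta<\kappa\epsilon(1-\alpha/2)$. Fix any positive learning rates for the logits, the critic, and the multiplier, and any initial critic and multiplier. There are constants $C$ and $K_0$ with the following property. For every $K\ge K_0$, on-policy sparse PCL with a trained critic in $\mathcal M(\epsilon,\Delta)$, started from the uniform policy, keeps full support and satisfies*

$$\mu_\tau(1|0)\le C/K\qquad\text{for all }\tau\ge0.$$

**Corollary 1.** *Let $\alpha\le1$ and $\kappa>3$. In $\mathcal M(3/\kappa,1)$, every policy that satisfies the sparse consistency equation is optimal. Nevertheless, for $K\ge K_0$ and all $\tau$, the flow of Theorem 1 satisfies*

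$$\frac{\mathbb E_\rho V^{\mu_\tau}}{\mathbb E_\rho V^*}\le\frac3d+3(\gamma^{-2}-1)+\frac CK.$$

*Proof.* Suppose that a consistent policy has $\mu(a|0)>0$ for some $a\ne1$. Subtracting (2) for action $a$ from (2) for action $1$ gives

$$0=1-\alpha\mu(1|0)+\alpha\mu(a|0)+\lambda(1|0)>0,$$

a contradiction. For the second claim, Theorem 1 applies because $\kappa\epsilon(1-\alpha/2)\ge3/2$. The optimal policy earns $1$ per step, and $\mu_\tau$ earns at most $\epsilon+C/K$. Now use (3). ∎

As an example, take $\gamma=0.99$ and $d=10$, the values that Nachum et al. (2018) used for continuous control. Then (3) gives $\kappa>8.9$, so Theorem 1 applies to $\mathcal M(1/8,1)$ for every $\alpha\le0.2$. Sparse PCL earns at most $1/8+O(1/K)$ of the optimal return in this MDP.

With a fitted critic, we obtain explicit constants and need no symmetry in the initial policy.

**Theorem 2.** *Suppose that $b:=\kappa\epsilon(1-\Delta-3\alpha/2)\ge2(\Delta+\alpha)$. In $\mathcal M(\epsilon,\Delta)$, let $\mu(\cdot|0)$ follow on-policy sparse PCL with a fitted critic, from any distribution with full support. Let $\mu(\cdot|1)$ and $\Lambda\in[-\alpha/2,0]^2$ follow arbitrary continuous paths. Then, with $k$ as in (4),*

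$$\mu_\tau(1|0)\le\frac2K+e^{-kb\tau/2}\qquad\text{for all }\tau\ge0.$$

For $\gamma=0.99$ and $d=10$, the hypothesis holds with $\epsilon=1/3$, $\Delta=1/2$, and every $\alpha\le0.05$. The limiting loss is then at least $(1-2/K)/3$, however good the initial full-support policy is.

Sparse PCL also alternates on-policy updates with replay. Replaying the data of earlier policies does not remove the problem.

**Proposition 1.** *Suppose that $\kappa\epsilon(1-\alpha/2)>2$. In $\mathcal M(\epsilon,1)$, let the objective at time $\tau$ give weight $1/2$ to the behavior policy $\mu_\tau$, and spread the remaining weight arbitrarily over earlier policies. Fit the critic to this objective. Consider any continuous trajectory that starts from the uniform policy, gives equal probabilities to equally rewarded actions in each state, and follows the sparse PCL gradient whenever it has full support. If $K$ is sufficiently large, then $\mu_\tau(1|0)<4/K$ for all $\tau$.*

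## 5. Lower Bounds for All Local Consistency Equations

We next allow any link, any rule for the multiplier, and a general geometry for the policy update. The proofs for this section are in Appendix B.

**Definition 1.** A *local PCL algorithm* has a rollout $d$, a link $g$, and a multiplier interval of length $W$. It starts from the uniform policy, uses the fitted critic, and moves $\Lambda$ along a continuous path chosen by any rule. It updates the policy by

$$\dot\mu(\cdot|x)=-B\big(\mu(\cdot|x)\big)\,\nabla_{\mu(\cdot|x)}\mathcal J_\pi\big|_{\pi=\mu}.$$

The matrix $B$ is symmetric, positive semidefinite, locally Lipschitz on the open simplex, equivariant under relabeling of the actions, and satisfies $B\mathbf 1=0$. The *worst-case loss* of the algorithm is

$$L_K=\sup_{\mathcal M}\ \inf_{\tau}\ \ell(\mu_\tau),$$

where $\mathcal M$ ranges over exogenous MDPs with two states and $K$ actions.

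Write $\Sigma=\operatorname{diag}(\mu)-\mu\mu^\top$. Sparsemax logits give $B=\eta\Pi$, softmax logits give $B=\eta\Sigma^2$, and natural gradients give $B=\eta\Sigma$. The infimum lets the algorithm stop at its best time. The trajectories that witness our lower bounds stay in the open simplex, so the behavior of the algorithm at the boundary plays no role.

**Theorem 3.** *Fix $\gamma$, $d$, a link $g$, and $W<1$, and put $s=\kappa(1-W)$. Any local PCL algorithms with these parameters, one for each $K$, satisfy*

$$\liminf_{K\to\infty}L_K\ \ge\ \begin{cases}s/4,&s\le2,\\[2pt] 1-1/s,&s\ge2.\end{cases}$$

The right-hand side does not depend on the link, so lowering the temperature does not help. For fixed $W$, it tends to the largest possible loss as $d\to\infty$ and $\gamma\to1$. In particular, no Tsallis entropy gives a local PCL algorithm an $O(\alpha)$ guarantee that is uniform in $K$, if the multiplier range stays $O(\alpha)$.

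One could still tune the link to $K$. To compare such links, we define the *temperature* of $g$ by

$$\alpha_g=\frac{g(1/4)-g(1/2)}{\log2}.$$

Up to the normalization, this is the value gap between two actions to which (2) assigns probabilities $1/2$ and $1/4$. The soft link has $\alpha_g=\alpha$, and the sparse link has $\alpha_g=\alpha/(4\log2)$.

**Theorem 4.** *Let $K\ge2^{11}$. Every local PCL algorithm with $W\le1/4$, whose link may depend on $K$, $\gamma$, and $d$, satisfies*

$$L_K\ \ge\ \min\Big\{\frac1{36},\ \frac{\Gamma}{1+48\,\Gamma/\kappa}\Big\},\qquad\text{where }\ \Gamma=\alpha_g\log\frac{K}{128\log_2K}.$$

The proof shows that a small loss forces $p|g'(p)|$ to take nearly the same values on each of about $\log_2K$ dyadic scales. The link then grows like a logarithm, and pays the corresponding regularization cost.

**Corollary 2.** *Fix $\gamma$. Let $L^*_K(\alpha)$ be the infimum of $L_K$ over local PCL algorithms with $W\le1/4$ and $\alpha_g=\alpha$. For $K\ge2^{11}$, we have $L^*_K(\alpha)=\Theta(\min\{1,\alpha\log K\})$. If $K\to\infty$ and $\alpha\log K\to0$, then*

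$$L^*_K(\alpha)=(1+o(1))\,\alpha\log K.$$

*Soft PCL attains both rates.*

*Proof.* The lower bounds follow from Theorem 4 and $\kappa\ge\gamma^2$. The upper bound $\min\{1,\alpha\log K\}$ for soft PCL follows from (1) and Theorem 5 below. ∎

**Exact critics.** These failures persist when the critic has no error. For $d\ge2$, Theorems 2–4 hold for the exact critic, with $\kappa$ replaced by $\kappa'=(\gamma^2-h)/(1-\gamma^2)>0$. Indeed, their proofs use the critic only through the formula for $c(0)$, and Appendix A shows that the exact critic gives $c(0)=-\kappa'\epsilon Y$.

## 6. A Non-local Correction to Sparse PCL

At the optimal policy of the sparse MDP, the multiplier equals $-\frac\alpha2\|\mu(\cdot|x)\|^2$. This value appears in the proof of Theorem 1 of Nachum et al. (2018); see also Brekelmans et al. (2022). Supplying the value is not enough, since Theorem 2 allows any continuous path for $\Lambda$. The update also needs its gradient.

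We therefore set $y(x,a)=r(x,a)+S_a(\mu(\cdot|x))$, where

$$S_a(\mu)=\frac\alpha2-\alpha\mu_a+\frac\alpha2\|\mu\|^2,$$

and differentiate every term through the sparsemax logits. Since $S_a$ is a multiple of the score of Brier (1950), we call this algorithm *Brier PCL*.

**Theorem 5.** *Suppose that either (i) the MDP is exogenous and the critic is arbitrary, or (ii) the MDP is arbitrary and the critic is exact. For every rollout $d$ and every initial policy with full support, on-policy soft PCL converges to $\mu^*_{\rm sf}$, and on-policy Brier PCL converges to $\mu^*_{\rm sp}$.*

By (1), Brier PCL has limiting loss at most $\alpha/2$ in all the MDPs of Sections 4 and 5. Thus, locality cannot be dropped from Theorems 3 and 4.

The proof is in Appendix C. It identifies the two updates as state-reweighted forms of the softmax policy gradient and the natural policy gradient (Kakade, 2001). Convergence then follows from standard arguments (cf. Mei et al., 2020; Mertikopoulos & Sandholm, 2016), which we include for completeness.

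## 7. Conclusions

We showed that the $K$-independent guarantee of the sparse consistency equation does not pass to on-policy sparse PCL in stochastic MDPs. Among local PCL algorithms with a small multiplier range, Shannon entropy has the asymptotically smallest worst-case loss at a given temperature. One non-local term restores the advantage of Tsallis entropy, under the assumptions of Theorem 5. These results are compatible with the theorems of Nachum et al. (2018), which concern exact solutions, and with their experiments in deterministic environments.

Our analysis leaves open **1)** the long-run effect of sampling noise, which breaks the symmetry used in all our lower bounds except Theorem 2, **2)** replay that is prioritized by return, and **3)** function approximation with parameters shared between the policy and the critic.

## A. Proofs of Section 4

### Proof of Lemma 1

Let $\bar J$ be $J$ with $y(x_t,a_t)$ replaced by $\bar y(x_t)$, so that $J=\bar J+\sum_{t<d}\gamma^tn(x_t,a_t)$. Given the whole state sequence, the actions are independent and each $n(x_t,a_t)$ has mean zero. Hence

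$$\mathcal J_\pi=F(V,\bar y)+\frac N2\,\mathbb E\big[n(x_0,a_0)^2\big],\qquad F=\tfrac12\mathbb E[\bar J^2]. \tag{5}$$

The same conditioning, applied to

$$\frac{\partial\mathcal J_\pi}{\partial y(x,a)}=\sum_{s<d}\gamma^s\,\mathbb E\big[J\,\mathbf 1\{x_s=x,a_s=a\}\big],$$

gives the first claim with

$$c(x)=\frac1N\sum_{s<d}\gamma^s\,\mathbb E[\bar J\mid x_s=x]. \tag{6}$$

Put $\chi(x)=\mathbf 1\{x=1\}-\epsilon$. The chain is stationary and reversible, and $P\chi=\gamma\chi$. Thus $\mathbb E[\chi(x_t)\mid x_s]=\gamma^{|t-s|}\chi(x_s)$. Define

$$Z=\sum_{t<d}\gamma^t\chi(x_t),\qquad T=\chi(x_0)-\gamma^d\chi(x_d),\qquad \langle X,X'\rangle=\frac{\mathbb E[XX']}{\epsilon(1-\epsilon)}.$$

Let $G=\sum_{t<d}\gamma^t$, $U=V(1)-V(0)$, and $j=G\,\mathbb E_\rho\bar y-(1-\gamma^d)\mathbb E_\rho V$. Then $\bar J=j+YZ-UT$, and so

$$2F=j^2+\epsilon(1-\epsilon)\langle YZ-UT,\,YZ-UT\rangle,$$

$$Nc(x)=Gj+\langle YZ-UT,\,Z\rangle\,\chi(x).$$

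The three inner products that we need are

$$\langle T,T\rangle=1-\gamma^{2d}=N(1-\gamma^2),\qquad \langle Z,T\rangle=N-d\gamma^{2d}=N(1-h),$$

$$\langle Z,Z\rangle=\sum_{t<d}(2t+1)\gamma^{2t}=\frac{2N(1-h)}{1-\gamma^2}-N.$$

The last equality uses $(1-\gamma^2)\sum_{t<d}(t+1)\gamma^{2t}=N-d\gamma^{2d}$.

The map $V\mapsto(j,U)$ is an affine bijection. Therefore $F$ is strictly convex in $V$, and its minimizer $\hat V(\bar y)$ is the linear function of $\bar y$ given by $j=0$ and $U=Y(1-h)/(1-\gamma^2)$. At this minimizer,

$$c(x)=\Big(\frac{2(1-h)-(1-h)^2}{1-\gamma^2}-1\Big)Y\chi(x)=\kappa Y\chi(x).$$

Since $\chi(0)=-\epsilon$, the lemma follows. ∎

For $\pi=\mu$, the exact critic is $V=\mathbb E_\rho\bar y/(1-\gamma)+Y\chi/(1-\gamma^2)$. It has $j=0$ and $U=Y/(1-\gamma^2)$, and the same calculation gives $c(0)=-\kappa'\epsilon Y$.

### Proof of Theorem 1

Define $\zeta>0$ by $4\zeta=\kappa\epsilon(1-\alpha/2)-\Delta$. Write $p=\mu(1|0)$. Let $p_0\le1/2$ be a constant chosen below, let $K>1/p_0$, and work up to the first time $\tau^*$ at which $p=p_0$. The constants $C_1,C_2,C_3$ below depend on the fixed data of the theorem, but not on $K$ or $p_0$.

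*Reduction to one probability.* By uniqueness of the flow, $\mu(\cdot|1)$ stays uniform, and the actions $a\ne1$ share the probability $q=(1-p)/(K-1)$ in state $0$. Equation (4) becomes

$$\dot p=k\big[p(1-p)\delta+c(0)(p-1/K)\big],\qquad \delta=\Delta-\alpha(p-q). \tag{7}$$

This is positive at $p=1/K$. Hence $p\ge1/K$, and therefore $\delta\le\Delta$. Moreover,

$$Y=1-p\Delta+\alpha\big(\|\mu(\cdot|0)\|^2-1/K\big)-\Lambda(1)+\Lambda(0)\ge1-p-\alpha/2.$$

*The critic's error.* Put $E=c(0)+\kappa\epsilon Y$. By (5), the critic's gradient is $\nabla_VF=M(V-\hat V(\bar y))$, where $M$ is positive definite and depends only on $\gamma,d,\epsilon$. By Lemma 1, $E$ is linear in $V-\hat V(\bar y)$. Thus

$$E^2\le C_1\|\nabla_VF\|^2.$$

Since $|\bar y|\le1+\alpha$, the critic solves a stable linear equation with bounded input. So $V$, $c$, $F$, and the gradient of $F$ are bounded uniformly in $K$. In particular, (7) bounds $|\dot p|$ by a constant times $p$.

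The term $n$ in (5) does not depend on $\Lambda$, so the multiplier's update does not increase $F$. The policy affects $F$ only through $\bar y(0)$, whose derivative in $p$ is at most $1+2\alpha$ in absolute value. Writing $\eta_V$ for the critic's learning rate, we obtain

$$\dot F\le-\eta_V\|\nabla_VF\|^2+C_2\,p.$$

Since $F$ is bounded and nonnegative, integration gives

$$\int_{\tau'}^{\tau}E^2\le C_3+C_3\,p_0\,(\tau-\tau')\qquad\text{for }0\le\tau'\le\tau<\tau^*. \tag{8}$$

*The bound on $p$.* Choose $p_0$ so that $\kappa\epsilon p_0\le\zeta$ and $C_3p_0\le\zeta^2$. Then

$$\Delta+c(0)\le-3\zeta+|E|\le-2\zeta+E^2/\zeta.$$

Together with (8), this yields

$$\int_{\tau'}^\tau\big(\Delta+c(0)\big)\le-\zeta(\tau-\tau')+C_3/\zeta.$$

Let $z=Kp-1\ge0$. By (7), we have $\dot z\le k\Delta+k(\Delta+c(0))z$, and $z$ starts at $0$. Grönwall's inequality gives

$$z(\tau)\le\int_0^\tau k\Delta\,e^{kC_3/\zeta-k\zeta(\tau-\tau')}\,d\tau'\le\frac\Delta\zeta\,e^{kC_3/\zeta}.$$

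Hence $p\le C/K$ before $\tau^*$, with $C=1+(\Delta/\zeta)e^{kC_3/\zeta}$. If $K>C/p_0$, then $p$ never reaches $p_0$. The policy stays in a compact subset of the open simplex, and all parameters have bounded velocity. So the flow exists for all time and satisfies the bound. ∎

### Proof of Theorem 2

The multiplier $\lambda$ vanishes on sampled actions. Therefore $\bar y(1)\ge1-\alpha/2$ and $\bar y(0)\le\Delta+\alpha$, and Lemma 1 gives $c(0)\le-b<0$.

The quantities $n$ and $c(0)$ are bounded, and the term $-kc(0)/K$ in (4) is positive. Hence $\dot\mu(a|0)/\mu(a|0)$ is bounded below, and $\mu(\cdot|0)$ keeps full support.

Write $p=\mu(1|0)$. We have

$$n(0,1)=\Delta(1-p)+\alpha\big(\|\mu(\cdot|0)\|^2-p\big)\le\Delta+\alpha\le b/2.$$

Whenever $p\ge1/K$, equation (4) therefore gives

$$\dot p\le k\Big[\frac{bp}2-b\Big(p-\frac1K\Big)\Big]=-\frac{kb}2\Big(p-\frac2K\Big).$$

Integrating this inequality proves the claim. ∎

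### Proof of Proposition 1

Suppose that $p=\mu(1|0)$ reaches $4/K$, and consider the first time that it does. The current policy then has full support. Every behavior policy $\pi$ in the objective has $p_\pi:=\pi(1|0)\in[0,4/K]$.

With $q$ and $\delta$ as in (7), we have $|\delta|\le1$ and

$$\bar y_\pi(0)=g(q)+p_\pi\delta-\Lambda(0),$$

while $\bar y_\pi(1)$ does not depend on $\pi$. Since $\nabla_VF$ is linear, the fitted critic is $\hat V$ evaluated at the weighted average of the vectors $\bar y_\pi$.

Let $Y$ be computed from this average, and put $s=\kappa\epsilon Y$. Then $Y\ge1-\alpha/2-(4+\alpha)/K$. So $s$ exceeds $2$ by a fixed margin when $K$ is large.

By (6), the coefficient of $\bar y(0)$ in $c(0)$ lies between $0$ and $G^2/N$, and $G^2/N\le d$ by Cauchy–Schwarz. Hence $|c_\pi(0)+s|\le4d/K$ for every $\pi$.

Put $z_\pi=Kp_\pi-1\in[-1,3]$. By (4), $K\dot p/k$ is a weighted average of terms that are at most

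$$1+(1-s)z_\pi+12d/K.$$

Half of the weight is on $z_\pi=3$, and the rest is on values $z_\pi\ge-1$. Therefore $K\dot p/k\le2-s+12d/K$, which is negative for large $K$. This is impossible at the first time that $p$ reaches $4/K$. ∎

## B. Proofs of Section 5

We keep the transitions of Section 4 and use two families of rewards, with $1\le m<K$ good actions:

$$\mathcal M^-:\quad r(1,a)=1,\qquad r(0,a)=\Delta\,\mathbf 1\{a\le m\};$$

$$\mathcal M^+:\quad r(1,a)=0,\qquad r(0,a)=1-\Delta+\Delta\,\mathbf 1\{a\le m\}.$$

Let $\mu^u$ be the policy that is uniform in state $1$ and, in state $0$, gives each good action and each other action the respective probabilities

$$p=p_m(u)=\frac um+\frac{1-u}K,\qquad q=\frac{1-u}K.$$

Note that $q$ does not depend on $m$. Put

$$\sigma=mp,\qquad D=g(q)-g(p),\qquad w(p)=-p\,g'(p)>0.$$

Then $1-\sigma=(1-u)(1-m/K)$ and $\ell(\mu^u)=(1-\epsilon)(1-\sigma)\Delta$. At the policy $\mu^u$,

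$$Y=r(1,K)-r(0,K)-\sigma\Delta+\big[g(1/K)-\sigma g(p)-(1-\sigma)g(q)\big]-\Lambda(1)+\Lambda(0). \tag{9}$$

For $u\ge0$, we have $q\le1/K\le p$, so the bracket in (9) has absolute value at most $D$. Finally, define

$$\Psi(u)=(\Delta-D)\big[(1-\sigma)w(p)+\sigma w(q)\big]-\kappa\epsilon Y\,\big[w(p)-w(q)\big]. \tag{10}$$

**Lemma 2.** *Let $u\in(0,1)$. Suppose that, in one of these MDPs, $\Psi(u)<0$ for all admissible values of $\Lambda(0)$ and $\Lambda(1)$. Then $L_K\ge(1-\epsilon)(1-\sigma)\Delta$.*

*Proof.* Given the path of $\Lambda$, the vector field is continuous in time and locally Lipschitz in the policy. It is equivariant under permutations of equally rewarded actions in each state. By uniqueness, the trajectory has the form $\mu^{u(\tau)}$, with $u(0)=0$.

Let $v=\partial\mu^u(\cdot|0)/\partial u$, and let $\nabla$ be the gradient of $\mathcal J_\pi$ in $\mu(\cdot|0)$. By Lemma 1,

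$$\nabla_a=-N(1-\epsilon)\,w(\mu(a|0))\,\big(n(0,a)-\kappa\epsilon Y\big).$$

Here $n(0,a)$ equals $(1-\sigma)(\Delta-D)$ for good actions and $-\sigma(\Delta-D)$ for the others. Thus

$$-v^\top\nabla=N(1-\epsilon)(1-m/K)\,\Psi.$$

By symmetry, $\nabla$ lies in the span of the orthogonal vectors $v$ and $\mathbf 1$. Since $B\mathbf 1=0$, we obtain

$$\dot u=-\frac{v^\top Bv}{\|v\|^4}\,v^\top\nabla.$$

So $\dot u$ is a nonnegative multiple of $\Psi$.

We have $\Psi(0)=\Delta\,w(1/K)>0$. By continuity and compactness of the multiplier interval, $\Psi$ is positive near $0$ and negative near the given point $u$, uniformly in $\Lambda$. The trajectory therefore cannot leave $[0,u]$. It exists for all time, and its loss is always at least $\ell(\mu^u)$. ∎

**Lemma 3.** *For every $1\le m<K$ and $u\in(0,1)$, we have $L_K\ge(1-\sigma)\min\{1,D\}$.*

*Proof.* Take $0<\Delta<\min\{1,D\}$ in $\mathcal M^-$. The first term of (10) is negative and does not depend on $\epsilon$. The second term tends to $0$ as $\epsilon\to0$, uniformly in $\Lambda$. Apply Lemma 2, let $\epsilon\to0$, and then let $\Delta\to\min\{1,D\}$. ∎

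### Proof of Theorem 3

We use $\mathcal M^-$ with $m=1$, so that $\sigma=p$ and $q=(1-p)/(K-1)$.

First suppose that $g(0+)=\infty$. For any fixed $p\in(0,1)$, we have $D\to\infty$ as $K\to\infty$. Lemma 3 gives $\liminf L_K\ge1-p$. Letting $p\to0$ proves the claim.

Now suppose that $g(0+)$ is finite, and fix $p_0\in(0,1/4)$. Apply the mean value theorem to $g$ in the variable $\log q$. It gives a point $p=p(K)\in[p_0,2p_0]$ whose corresponding $q$ satisfies

$$w(q)\,\log\frac{1-p_0}{1-2p_0}=g\Big(\frac{1-2p_0}{K-1}\Big)-g\Big(\frac{1-p_0}{K-1}\Big).$$

The right-hand side tends to $0$ as $K\to\infty$. Since $w$ has a positive minimum on $[p_0,2p_0]$, we get $w(q)/w(p)\to0$.

The quantities $D$ and $Y$ stay bounded. The bracket in (9) is at least $g(1/K)-g(q)$, which tends to $0$. Hence $Y\ge1-2p_0-W-o(1)$. Uniformly in $\Lambda$, it follows that

$$\frac{\Psi}{w(p)}\le\Delta-\kappa\epsilon(1-W-2p_0)+o(1).$$

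By Lemma 2, $\liminf L_K\ge(1-\epsilon)(1-2p_0)\Delta$ whenever $\Delta\le1$ and $\Delta<\kappa\epsilon(1-W-2p_0)$. Letting $p_0\to0$ gives

$$\liminf_{K\to\infty}L_K\ge(1-\epsilon)\min\{1,s\epsilon\}.$$

Take $\epsilon=1/2$ if $s\le2$, and $\epsilon=1/s$ otherwise. ∎

### Proof of Theorem 4

Write $L=L_K$, which is positive by Lemma 3. If $L\ge1/36$ or $L\ge\kappa/48$, the claim holds. So assume that $L<1/36$ and that $\beta:=1-48L/\kappa$ is positive. It suffices to prove $L\ge\beta\Gamma$, which rearranges to the stated bound.

*Step 1: a small loss forces $w(p)$ to be close to $w(q)$.* Let $m\le K/8$ and $0<u\le1/2$. Then $1-\sigma\ge3/8$, and Lemma 3 gives $D\le3L$.

Take $\epsilon=1/2$ and $\Delta=6L$. Then $(1-\epsilon)(1-\sigma)\Delta\ge9L/8>L$. By Lemma 2, in each of $\mathcal M^-$ and $\mathcal M^+$, some admissible $\Lambda$ has $\Psi(u)\ge0$.

We have $\Delta+D+W\le9L+1/4\le1/2$. So (9) gives $Y\ge1/2$ in $\mathcal M^-$, and $Y\le-1/2$ in $\mathcal M^+$. Choose the MDP in which $Y\,[w(p)-w(q)]\ge0$. Then (10) yields

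$$0\le6L\max\{w(p),w(q)\}-\frac\kappa4\,|w(p)-w(q)|.$$

Thus each of $w(p)$ and $w(q)$ is at least $1-24L/\kappa$ times the other. Apply this once with $m$ good actions and once with one good action, at the same $u$ and hence the same $q$. We obtain

$$w(p_m(u))\ge(1-24L/\kappa)^2\,w(p_1(u))\ge\beta\,w(p_1(u)). \tag{11}$$

*Step 2: the link drops on every scale.* Put

$$u_0=\frac{K-4}{4(K-1)},\qquad u_1=\frac{K-2}{2(K-1)}.$$

Then $1/5\le u_0<u_1\le1/2$, with $p_1(u_0)=1/4$ and $p_1(u_1)=1/2$. The drop of $g$ on the interval $I_m=[p_m(u_0),p_m(u_1)]$ is

$$H_m:=g(p_m(u_0))-g(p_m(u_1))=\int_{u_0}^{u_1}\frac{w(p_m(u))}{u+m/(K-m)}\,du.$$

In particular, $H_1=\alpha_g\log2$. For $u\ge1/5$ and $m\le K/8$,

$$\frac{u+1/(K-1)}{u+m/(K-m)}\ge1-\frac m{u(K-m)}\ge1-\frac{6m}K.$$

Together with (11), this gives

$$H_m\ge\beta\,\Big(1-\frac{6m}K\Big)\,\alpha_g\log2. \tag{12}$$

*Step 3: summing over the scales.* Let

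$$R=\log_2K\ge11,\qquad j_0=\lceil\log_2R\rceil,\qquad j_1=\lfloor R\rfloor-3.$$

Then $1\le j_0\le j_1$. Consider $m=2^j$ for $j_0\le j\le j_1$. For $m\ge2$,

$$p_m(u_0)-p_{2m}(u_1)=\frac{1-2/m}{4(K-1)}\ge0,$$

so these intervals $I_m$ have disjoint interiors. They lie in $[1/K,2^{-j_0}]$, because $p_m(u)$ is a convex combination of $1/K$ and $1/m$.

The terms $6m/K$ sum to at most $3/2$. Summing (12) therefore gives

$$g(1/K)-g(2^{-j_0})\ge\beta\alpha_g\log2\,\big(j_1-j_0-\tfrac12\big)\ge\beta\alpha_g\log2\,\big(R-\log_2R-6\big).$$

*Step 4: the regularization cost.* Apply Lemma 3 with $m=1$ and $p=2^{-j_0}\le1/R$. Since $L<1/36$, we must have $D<1$. Since $q\le1/K$, we have $D\ge g(1/K)-g(2^{-j_0})$. Hence

$$L\ge\Big(1-\frac1R\Big)\beta\alpha_g\log2\,\big(R-\log_2R-6\big)\ge\beta\alpha_g\log2\,\big(R-\log_2R-7\big)=\beta\Gamma.\qquad∎$$

## C. Proof of Theorem 5

For soft PCL, put $S_a(\mu)=-\alpha\log\mu_a$. For both algorithms, at a policy with full support, the gradient of $S_a$ in the logits of the current state is

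$$\nabla_fS_a=-\alpha(\mathbf e_a-\mu),\qquad\text{so}\qquad\sum_a\mu_a\nabla_fS_a=0. \tag{13}$$

Here $\mathbf e_a$ is the $a$-th coordinate vector.

Let $\tilde V$ be the value function of $\mu$ for the reward $y$, and let $A=y+\gamma P\tilde V-\tilde V$. The mean $\sum_a\mu_aS_a(\mu)$ equals the entropy bonus of the soft or the sparse MDP, respectively. Thus $\tilde V$ is the regularized value of $\mu$. It is bounded, and continuous in $\mu$ on the closed simplex.

*The update.* Let $\xi_t=y(x_t,a_t)+\gamma\tilde V(x_{t+1})-\tilde V(x_t)$. Then

$$J=\sum_{t<d}\gamma^t\xi_t-(V-\tilde V)(x_0)+\gamma^d(V-\tilde V)(x_d),$$

and the gradient in the logits is $\sum_{s<d}\gamma^s\,\mathbb E[J\,\nabla_fS_{a_s}(\mu(\cdot|x_s))]$.

In case (ii), the last two terms of $J$ vanish. In case (i), they contribute nothing to the gradient, by (13) and conditioning on the state sequence.

For $t<s$, the variable $\xi_t$ is determined before $a_s$ is drawn, so it contributes nothing by (13). For $t>s$, it has mean zero given the history up to $x_t$. Only $t=s$ remains, and $\mathbb E[\xi_s\mid x_s,a_s]=A(x_s,a_s)$. Using $\sum_a\mu(a|x)A(x,a)=0$, we obtain

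$$\dot f(x,a)=k_\tau(x)\,\mu(a|x)\,A(x,a),\qquad k_\tau(x)=\eta\alpha\sum_{s<d}\gamma^{2s}\Pr(x_s=x)\ge\eta\alpha\rho(x). \tag{14}$$

*Monotonicity.* Differentiating the Bellman equation of $\tilde V$ and using (13) gives

$$\frac{d\tilde V}{d\tau}=(I-\gamma P_\mu)^{-1}\psi,\qquad \psi(x)=\sum_a\dot\mu(a|x)A(x,a),$$

where $P_\mu$ is the transition matrix of $\mu$.

For soft PCL, $\dot\mu=\Sigma\dot f$, so $\psi=k_\tau\sum_a\mu_a^2A_a^2$. For Brier PCL, $\dot\mu=\Pi\dot f=\dot f$, so $\psi=k_\tau\sum_a\mu_aA_a^2$. In both cases, $d\tilde V/d\tau\ge\psi\ge0$. We show next that each flow exists for all time, and that the limit $V_\infty$ of $\tilde V$ is the optimal regularized value.

*Soft PCL.* By (14), $\sum_af(x,a)$ is constant, and we may take it to be $0$. Softmax weights increase with the logits, so $\sum_a\mu_af_a\ge0$. Let $Q=r+\gamma P\tilde V$, which lies in a fixed interval $[0,Q_{\max}]$. Then

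$$A_a=Q_a-\sum_b\mu_bQ_b-\alpha f_a+\alpha\sum_b\mu_bf_b\ge-Q_{\max}-\alpha f_a.$$

By (14), the logits are bounded below, and since they sum to $0$, they are bounded. So the flow exists for all time and stays in a compact set of policies with full support.

Since $\tilde V$ is bounded, $\sum_x\psi(x)$ is integrable in time. Some limit point of the flow therefore has $A=0$. This point satisfies the soft consistency equation, so it is $\mu^*_{\rm sf}$. Hence $V_\infty$ is the optimal soft value.

*Brier PCL.* Here $\dot\mu_a=k_\tau\mu_aA_a$, with $k_\tau$ and $A$ bounded. So the flow exists and has full support for all time. Fix a state $x$ and a distribution $\nu$ on the actions. Then

$$\frac d{d\tau}\sum_a\nu_a\log\mu(a|x)=k_\tau(x)\sum_a\nu_aA(x,a). \tag{15}$$

The identity $\sum_a\nu_aS_a(\mu)=\frac\alpha2(1-\|\nu\|^2)+\frac\alpha2\|\nu-\mu\|^2$ implies

$$\liminf_{\tau\to\infty}\sum_a\nu_aA(x,a)\ge\sum_a\nu_a(r+\gamma PV_\infty)(x,a)+\frac\alpha2\big(1-\|\nu\|^2\big)-V_\infty(x).$$

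If the right-hand side were positive, then (15) would send the nonpositive quantity $\sum_a\nu_a\log\mu(a|x)$ to $+\infty$. Thus it is at most $0$ for all $\nu$ and $x$, which means that $\mathcal T_{\rm sp}V_\infty\le V_\infty$. Iterating $\mathcal T_{\rm sp}$ gives $V^*_{\rm sp}\le V_\infty$. The reverse inequality holds because $V_\infty$ is a limit of values of policies.

In both cases, every limit point of $\mu_\tau$ has the optimal regularized value. The optimal regularized policy is unique, so $\mu_\tau$ converges to it. ∎
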